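\documentclass{amsart}
\usepackage{amssymb,algorithm,algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\e}{\epsilon}
\newcommand{\sq}{\sqsubseteq}
\newcommand{\Aut}{\mathcal{A}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\Cl}{\mathcal{C}}

\begin{document}

\title[The Query Trade-off over Large Ordered Alphabets]
{The Query Trade-off for Learning Regular Languages over Large Ordered Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mens and Maler showed that the language of a symbolic automaton with $n$ states and at most $m$ intervals per state can be learned with $O(mn)$ equivalence queries and $O(mn^2)$ membership queries when the teacher returns least counter-examples. With the same teacher, we reduce the number of membership queries to $O(mn^{1+\varepsilon})$ for any fixed $\varepsilon>0$, keeping $O(mn)$ equivalence queries and polynomial running time. We also find the best exponent. Over an infinite alphabet, for every non-integer $\gamma>1$ and all large $m$ and $n$, the optimal number of membership queries for a learner limited to $\gamma mn$ equivalence queries is $\Theta(mn^{1+1/\lfloor\gamma\rfloor})$. The lower bound holds for randomized learners with unlimited time and hypothesis size.
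\end{abstract}

\maketitle

\section*{Introduction}

This paper gives an algorithm that learns regular languages over a large ordered alphabet with almost linearly many membership queries, and proves that it balances membership against equivalence queries optimally. The setting is that of Mens and Maler \cite{MM15}. The alphabet is a totally ordered set such as $\mathbb{N}$ or a real interval. The target is accepted by an automaton with $n$ states, each of which divides the alphabet into at most $m$ intervals, and a wrong hypothesis is answered by the least word on which it errs. Their algorithm asks about $mn$ equivalence queries and $O(mn^2)$ membership queries. For every integer $d\geq1$, ours asks
\[
O(d\,mn)\ \text{equivalence queries}\quad\text{and}\quad O(d\,mn^{1+1/d})\ \text{membership queries}
\]
(Theorem~\ref{th:upper}). When $m$ and $n$ are known and $m$ is large, the first bound can be brought arbitrarily close to $dmn$. The second then cannot be improved until the budget of equivalence queries approaches $(d+1)mn$ (Theorem~\ref{th:exact}). Thus a budget of $1.99\,mn$ still forces the $\Theta(mn^2)$ membership queries of \cite{MM15}, a budget of $2.01\,mn$ lowers the optimum to $\Theta(mn^{3/2})$, a budget of $3.01\,mn$ lowers it to $\Theta(mn^{4/3})$, and so on.

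The quadratic term is inherited from Angluin's observation table \cite{Ang87}, where each of $mn$ transitions is tried against up to $n$ suffixes. Later work on symbolic automata has mostly widened the model or weakened the teacher. General Boolean algebras are treated in \cite{DD17,AD18,FFZ23}, binary search replaces least counter-examples in \cite{CDYS17}, and rational alphabets are treated in \cite{HMRT25}. Symbolic Mealy automata are learned in \cite{IWS25}, which also gives a lower bound on equivalence queries. To our knowledge, none of these algorithms has a worst-case total number of queries that is subquadratic in $n$. For small alphabets and arbitrary counter-examples, trade-offs and lower bounds appear in \cite{BDGW94,KGV23}. The trade-off there saves equivalence queries by asking more membership queries, which is the direction opposite to ours.

Two other lines of work are closer to our method. The first concerns learning over a small alphabet $\Sigma$ from least counter-examples alone. Ibarra and Jiang \cite{IJ91} did this efficiently with $O(|\Sigma|n^3)$ counter-examples, and Birkendorf, B\"oker and Simon \cite{BBS00} with fewer than $|\Sigma|n^2$. The latter paper also obtains $\Theta(|\Sigma|n\log n)$ when running time is ignored or when all words have a fixed length. From these papers we take the idea of treating every word below the last counter-example as classified, and of naming states by least access words. The second is the trade-off between mistakes and abstentions of Sayedi, Zadimoghaddam and Blum \cite{SZB10}, which refines the halving algorithm \cite{Lit88}: follow the majority of a finite set of experts, unless the minority is large, in which case ask for the answer. This rule is the source of exponents of the form $1/d$.

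We apply the rule to each transition, using the smaller \emph{transitions} as its experts. There are two obstacles. Membership queries have to be asked before a hypothesis is submitted, when the advice of the experts is itself partly guessed. Moreover, new transitions keep being discovered in the middle of the order, so a set of experts that has become small can grow again. We overcome the first obstacle by asking only where a disagreement has already been confirmed. For the second we show that, summed over all transitions, regrowth undoes only a small fraction of the progress (Lemma~\ref{lem:falls}).

Section~\ref{s:model} fixes the learning model, and Section~\ref{s:aut} describes the automata and a tree of their residuals. Section~\ref{s:tables} introduces the table that we use in place of an observation table. The algorithm is given in Section~\ref{s:alg} and analyzed in Section~\ref{s:upper}. Section~\ref{s:lower} proves the lower bound, and we close with the cases that remain open.

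\section{Learning from Least Counter-examples}\label{s:model}

Let $\Sigma$ be totally ordered, with least letter $a_0$. Words are ordered first by length and then lexicographically. This order is also written $<$, and $u<u'$ implies $uv<u'v$ and $vu<vu'$. The empty word is $\e$. The target language $L$ has characteristic function $f:\Sigma^*\to\{+,-\}$, and the \emph{residual} of a word $u$ is the function $f_u(v)=f(uv)$. A word \emph{separates} two functions if they differ on it.

A \emph{membership query} on $u$ returns $f(u)$. An \emph{equivalence query} submits a hypothesis automaton. The teacher approves it if it accepts $L$, and learning is then complete. Otherwise the teacher returns the least misclassified word. Running time is measured with unit cost for copying and comparing letters.

\section{Symbolic Automata and Split Trees}\label{s:aut}

We use the symbolic automata of \cite[Section 4]{MM15}, whose guards are left-closed, right-open intervals.

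\begin{defi}[Interval Automaton]
An \emph{interval automaton} is a complete deterministic automaton over $\Sigma$ with finitely many states, in which every state $q$ has \emph{thresholds} $a_0=t_0<t_1<\dots<t_{k-1}$ such that the transition function $\delta(q,\cdot)$ is constant on each of the $k$ intervals $[t_0,t_1),\dots,[t_{k-1},\infty)$. The class $\Cl(m,n)$ consists of the languages of interval automata with at most $n$ states and at most $m$ intervals per state.
\end{defi}

Hypotheses are interval automata as well. Given two such automata, round each letter of a word down to the nearest threshold occurring in either one. This changes neither run and does not increase the word. Hence two inequivalent states have a least separating word, and it is made of thresholds. It is shorter than the product of the numbers of states, and breadth-first search in the product finds it in polynomial time. In particular the teacher is well defined.

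Fix $L\in\Cl(m,n)$ and an automaton $\Aut$ witnessing this. There are at most $n$ distinct residuals. We arrange them in a discrimination tree \cite{KV94} that always uses the least available suffix.

\begin{defi}[Split Tree]
The root of the \emph{split tree} is the set of all residuals. A set $x$ in the tree with at least two elements is called a \emph{node}. Its \emph{label} $v_x$ is the least word on which its elements do not all agree. Its two children, called its \emph{sides}, consist of the elements that are positive and negative on $v_x$. A word $u$ \emph{lies in} a set of the tree if $f_u$ belongs to that set.
\end{defi}

\begin{lem}[Split Tree]\label{lem:tree}\leavevmode
\begin{enumerate}
\item Let $u$ lie in a node $x$. Then $u'$ lies in $x$ iff $f_u$ and $f_{u'}$ agree on all words $<v_x$. It lies on the same side of $x$ as $u$ iff they agree on all words $\leq v_x$.
\item If $W$ is a nonempty finite set of words and $\tau\geq1$, then fewer than $|W|/\tau$ nodes have at least $\tau$ words of $W$ on each side.
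\end{enumerate}
\end{lem}

\begin{proof}
Labels increase strictly down the tree. If $u'$ does not lie in $x$, the label of a proper ancestor of $x$ separates $f_u$ from $f_{u'}$. Together with the definition of $v_x$ this gives (1). For (2), the sets holding at least $\tau$ words of $W$ form a possibly empty subtree with at most $|W|/\tau$ leaves, and the nodes in question are its branching points.
\end{proof}

\section{Observation Tables with a Horizon}\label{s:tables}

After receiving a counter-example $w$, the learner knows $f(u)$ for all $u\leq w$. We call $w$ the \emph{horizon}. In this section we extract a table from this knowledge alone.

\begin{defi}[Matching]
We write $y\sq_w u$ if $y\leq u$ and $f(yv)=f(uv)$ for every $v$ with $uv\leq w$. The subscript is omitted when $w$ is the current horizon.
\end{defi}

Matching has three properties.
\begin{enumerate}
\item[(M1)] If $y\sq u$ and $u\leq u'$, then $y\sq u'$ iff $u\sq u'$. In particular $\sq$ is transitive.
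\item[(M2)] If $y\sq u$, then $ya\sq ua$ for every letter $a$.
\item[(M3)] If $w\leq w'$ and $y\sq_{w'}u$, then $y\sq_w u$.
\end{enumerate}
The first holds because $u'v\leq w$ implies $uv\leq w$, and hence $f(yv)=f(uv)$. The other two are immediate.

\begin{defi}[Table]
The \emph{table} at horizon $w$ consists of the following.
\begin{itemize}
\item The set $S$ of \emph{states}: the words $s$ for which no $y<s$ satisfies $y\sq s$.
\item The \emph{cuts} of each $s\in S$. If $t_0<t_1<\cdots$ are the thresholds of the state of $\Aut$ reached by $s$, the cuts are $a_0$ and those $t_j$, $j\geq1$, with $st_{j-1}\not\sq st_j$.
\item The set of \emph{rows} $U=\{\e\}\cup\{sc: s\in S,\ c\text{ a cut of }s\}$.
\item The \emph{candidates} of each row $r$, namely $C(r)=\{y\in U: y<r,\ y\sq r\}$.
\end{itemize}
\end{defi}

Although cuts are defined through $\Aut$, the learner can find them, as we now show.

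\begin{lem}[Table Properties]\label{lem:table}\leavevmode
\begin{enumerate}
\item If $c$ is the greatest cut of $s$ with $c\leq a$, then $sc\sq sa$. The cut following a cut $c$, if there is one, is the least $a>c$ with $sc\not\sq sa$.
\item The set $S$ contains $\e$, is prefix-closed and is contained in $U$. Its elements are $\leq w$ and have distinct residuals. Thus $|S|\leq n$ and $|U|\leq m|S|+1$.
\item For every word $u$ there is $s\in S$ with $s\sq u$. Thus $C(r)\neq\emptyset$ for $r\in U\setminus S$.
\item When the horizon increases, no state, cut or row is lost.
\item Given $w$ and the hypothesis $\Hyp$ that it refuted, one can compute in polynomial time the table and an interval automaton that agrees with $f$ on all words $\leq w$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Let $t_j$ be the greatest threshold $\leq a$ of the state reached by $s$. Then $st_j\sq sa$, as the two words have the same residual. No threshold in $(c,t_j]$ is a cut, so transitivity gives $sc\sq sa$. If $t_k$ is the cut following $c$, then $sc\sq st_{k-1}$ and $st_{k-1}\not\sq st_k$, so $sc\not\sq st_k$ by (M1).

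(2) Clearly $\e\in S$, and prefix-closure follows from (M2). If $sa\in S$, then $a$ is a cut of $s$ by (1). If $u>w$, then $\e\sq u$ vacuously. If $y<u$ have the same residual, then $y\sq u$.

(3) The set $\{y:y\sq u\}$ contains $u$ and is closed under rounding down to the thresholds of $\Aut$. So it has a least element, which is in $S$ by transitivity.

(4) This follows from (M3).

(5) Let $\Gamma$ consist of the thresholds of $\Hyp$ and the letters of $w$, and let $\lfloor u\rfloor$ be $u$ rounded down to $\Gamma$. The language $\{u:\lfloor u\rfloor\in L(\Hyp)\mathbin{\triangle}\{w\}\}$ has an interval automaton $\Hyp'$ of polynomial size. Since $\lfloor u\rfloor\leq u$ and $\lfloor w\rfloor=w$, it agrees with $f$ up to $w$. For $y\leq u$, compute the least word $v$ separating the states of $\Hyp'$ reached by $y$ and $u$. Then $y\sq u$ iff there is no such $v$ or $uv>w$.

All cuts belong to $\Gamma$. Indeed $a_0\in\Gamma$. If $c\in\Gamma$ is a cut and the next cut $c'$ is not in $\Gamma$, then $sc\sq s\lfloor c'\rfloor\sq sc'$, contrary to (1). So the cuts of a state are found by scanning $\Gamma$. Now examine rows in increasing order, starting from $\e$. By (3), a row $r$ is a state iff no state $s$ found earlier satisfies $s\sq r$. In that case compute its cuts and add the corresponding rows.
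\end{proof}

An \emph{assignment} is a map $g:U\to S$ with $g(r)\sq r$ for all $r$. It necessarily fixes $S$. It defines a hypothesis $\Hyp_g$ with state set $S$, initial state $\e$, accepting states $\{s:f(s)=+\}$, and transitions
\[
\delta(s,a)=g(sc),\qquad c\text{ the greatest cut of $s$ with }c\leq a.
\]

\begin{thm}[Counter-examples]\label{th:cex}
Let $z$ be the least counter-example to $\Hyp_g$. Then $z>w$, and
\begin{equation}\label{eq:agree}
f(yv)=f(g(y)v)\quad\text{whenever }y\in U\text{ and }yv<z.
\end{equation}
Moreover $z=sav$ for a unique $s\in S$ and letter $a$ with $sa\notin S$, and one of the following holds.
\begin{itemize}
\item \emph{Cut error:} $sa\notin U$, and $s$ has a new cut at horizon $z$.
\item \emph{Row error:} $r=sa\in U$, and $v$ is the least word separating $f_r$ from $f_{g(r)}$.
\end{itemize}
\end{thm}

\begin{proof}
Let $h$ be the characteristic function of $\Hyp_g$. By induction on length, every row $y$ leads to the state $g(y)$. Hence $h(yv)=h(g(y)v)$ for all $v$. As $g(y)\leq y$ and $h=f$ below $z$, we get \eqref{eq:agree}. Also $h=f$ on $S$, so $z\notin S$, and the factorization exists because $S$ is prefix-closed.

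Let $c$ be the greatest cut of $s$ with $c\leq a$. If $c<a$, then $f(scv)=h(scv)=h(z)\neq f(sav)$. Since $sc\sq_w sa$, this forces $z>w$. It also shows that $sc\not\sq_z sa$, so by Lemma~\ref{lem:table}(1) a cut appears in $(c,a]$.

If $c=a$, then $g(r)<r$ and $f(g(r)v)=h(g(r)v)=h(z)\neq f(rv)$. Since $g(r)\sq_w r$, again $z>w$. By \eqref{eq:agree} no word smaller than $v$ separates the two residuals.
\end{proof}

\section{Learning with Few Membership Queries}\label{s:alg}

The table leaves only the assignment to be chosen. We choose it row by row, in increasing order. The candidates of a row $r$ have already been assigned states, and they vote on the behavior of $r$, suffix by suffix. The majority wins unless a membership query has settled the matter.

Membership queries are spent on suffixes where two large groups of candidates are already known to disagree. The meaning of ``large'' depends on how many candidates $r$ has. The algorithm has integer parameters $d\geq1$ and $K\geq2$, and integer bounds $N\geq1$ and $T\geq2$ on the numbers of states and rows. Put
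\[
b=\lceil (KN)^{1/d}\rceil,\qquad \tau_i=\lceil T/b^i\rceil\quad(0\leq i\leq d).
\]
Then $\tau_0=T$ and $1\leq\tau_i\leq\tau_{i-1}\leq b\tau_i$.

\begin{defi}[Test]
For $1\leq i\leq d$, a node $x$ of the split tree is an \emph{$i$-test} for a row $r$ if each side of $x$ holds at least $\tau_i$ candidates $y\in C(r)$ with $yv_x\leq w$.
\end{defi}

The learner is Algorithm~\ref{alg:main}, and the vote is Procedure~\ref{alg:vote}. Answers to membership queries are kept throughout the run.

\begin{algorithm}[ht]
\caption{The learner}\label{alg:main}
\begin{algorithmic}[1]
\State $\Hyp\gets$ the one-state automaton accepting $\emptyset$
\While{the equivalence query on $\Hyp$ returns a counter-example $w$}
  \State compute the table at horizon $w$
  \If{$|S|>N$ or $|U|>T$} give up \EndIf
  \For{$r\in U\setminus S$ and $1\leq i\leq d$ with $|C(r)|\leq K\tau_{i-1}$}
     \For{every $i$-test $x$ for $r$}
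        \State ask a membership query on $rv_x$, unless it was asked before
     \EndFor
  \EndFor
  \State $g(s)\gets s$ for all $s\in S$
  \For{$r\in U\setminus S$ in increasing order}
     \State $g(r)\gets\textsc{Vote}(r)$
  \EndFor
  \State $\Hyp\gets\Hyp_g$
\EndWhile
\State \Return $\Hyp$
\end{algorithmic}
\end{algorithm}

\floatname{algorithm}{Procedure}
\begin{algorithm}[ht]
\caption{\textsc{Vote}$(r)$}\label{alg:vote}
\begin{algorithmic}[1]
\State $Y\gets C(r)$
\While{$g$ is not constant on $Y$}
  \State $v\gets$ the least word on which the residuals $f_{g(y)}$, $y\in Y$, do not all agree
  \State split $Y$ into $Y^+$ and $Y^-$ according to $f(g(y)v)$
  \If{a membership query was asked on $rv$}
     \State $Y\gets Y^{f(rv)}$
  \Else
     \State $Y\gets$ the larger part, or $Y^-$ in case of a tie
  \EndIf
\EndWhile
\State \Return the value of $g$ on $Y$
\end{algorithmic}
\end{algorithm}

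The set $Y$ is never empty, and the value returned is $g(y)$ for some $y\in C(r)$. Since $g(y)\sq y\sq r$, the map $g$ is an assignment.

Each round takes polynomial time. The label of a test is the least word $v$ separating the residuals of two rows $y<y'$, and $y'v\leq w$. So it can be computed from the automaton of Lemma~\ref{lem:table}(5). By Lemma~\ref{lem:tree}(1), that automaton also tells which rows $y''$ with $y''v\leq w$ lie on each side. Likewise, for states $s<s'$ we have $s\not\sq s'$, so their least separating word $v$ satisfies $s'v\leq w$. Hence every split made by \textsc{Vote} uses only known values.

\begin{exa}
Let $\Sigma=[0,100)$ and let $L$ consist of the words whose last letter is at least $50$. The first counter-example is the one-letter word $50$. At this horizon $S=\{\e,50\}$ and $U=\{\e,0,50,50\cdot0\}$. The only candidate of $0$ is $\e$. The row $50\cdot0$ is beyond the horizon, so all three smaller rows are its candidates. On the suffix $\e$ they split into $\{\e,0\}$ and $\{50\}$. Both the majority and a membership query, if one is asked, give $g(50\cdot0)=\e$. The next counter-example is $50\cdot50$, a cut error. It becomes a row whose only candidate is $50$, and the resulting hypothesis is correct. \qed
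\end{exa}

\section{On Complexity}\label{s:upper}

We first describe what a row error reveals. We then bound the effect of new rows on candidate sets, and finally count the queries.

Consider a row error $z=rv$. Its \emph{node} is the node $x$ having $r$ and $g(r)$ on different sides, so that $v=v_x$. Among the rows $y<r$ of the refuted table, let $A$ be those on the side of $r$, and $A'$ those on the side of $g(r)$. Note that $g(r)\in A'$. The \emph{rank} of the error is $|A|$.

\begin{lem}[Row Errors]\label{lem:error}
With this notation:
\begin{enumerate}
\item $A\cup A'\subseteq C(r)$;
\item the rows $y<r$ of the refuted table with $y\sq_z r$ are exactly those in $A$;
\item if $A\neq\emptyset$, then $|A'|\geq|A|$ and no membership query has been asked on $rv$.
\end{enumerate}
\end{lem}

\begin{proof}
Since $w<z$, the condition $rv'\leq w$ implies $v'<v$. The condition $rv'\leq z$ is equivalent to $v'\leq v$. So (1) and (2) follow from Lemma~\ref{lem:tree}(1).

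For (3), let $y<r$ be a row. By \eqref{eq:agree}, $f_y$ and $f_{g(y)}$ agree on all words $\leq v$. Thus $y$ lies in $x$ iff $g(y)$ does, and they then lie on the same side.

Now follow $\textsc{Vote}(r)$. Initially $Y\supseteq A\cup A'$. While this inclusion holds, the loop continues and splits on a word $\leq v$, because $A$ and $A'$ are nonempty. The part kept is always the one that agrees with the eventual value $g(r)$. On a word $<v$, all $g(y)$ with $y\in A\cup A'$ agree with $g(r)$, so such a split preserves the inclusion. Some iteration therefore splits on $v$. At that moment all $g(y)$ with $y\in Y$ agree with $g(r)$ below $v$, so $Y=A\cup A'$ and the two parts are $A$ and $A'$. The procedure keeps $A'$, whereas a membership query on $rv$ would have made it keep $A$. Hence there was no such query, and $|A'|\geq|A|$.
\end{proof}

To follow candidate sets through a run, we divide it into \emph{stages}. We pass from one table to the next by first raising the horizon and then creating the new rows one at a time, and each of these steps starts a new stage. The rows of the first table are also created one at a time. A table on which the algorithm gives up is ignored, so at most $T$ rows are ever created. For a row $r$ present at stage $\theta$, let $C_\theta(r)$ be its candidate set with respect to the horizon and rows of that stage. Properties (M3) and (M1) give the following.
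\begin{enumerate}
\item[(C1)] If $y$ and $r$ are present at stage $\theta\leq\theta'$ and $y\in C_{\theta'}(r)$, then $y\in C_\theta(r)$. Thus a row can \emph{enter} the candidate set of an existing row only when it is itself created.
\item[(C2)] If $y\in C_\theta(r)$, then $C_\theta(y)\subseteq C_\theta(r)$.
\item[(C3)] If $r<r'$ and $C_\theta(r)\cap C_\theta(r')\neq\emptyset$, then $r\in C_\theta(r')$.
\end{enumerate}

For an integer $\tau\geq1$, a \emph{$\tau$-fall} of $r$ is a step in which $|C(r)|$ goes from more than $K\tau$ to less than $\tau$. If candidate sets never grew, each row would fall at most once. On average this is almost true.

\begin{lem}[Falls]\label{lem:falls}
The number of $\tau$-falls, summed over all rows, is at most $T+T/(K-1)$.
\end{lem}

\begin{proof}
Take a fall of $r$ that is not its last. Let $\alpha$ be the stage just after it, and let $\beta>\alpha$ be the first later stage with $|C_\beta(r)|>K\tau$. Call $(\alpha,\beta]$ a \emph{rise} of $r$. The rises of one row are disjoint, and during each of them more than $(K-1)\tau$ rows enter $C(r)$. We show that a given row $y$ enters the candidate sets of at most $\tau$ rising rows. It follows that there are at most $T/(K-1)$ rises, which proves the lemma.

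Let $y$ be created at stage $\theta$. Let $r_1<\dots<r_k$ be the rows such that $y\in C_\theta(r_j)$ and $\theta$ belongs to a rise $(\alpha_j,\beta_j]$ of $r_j$. Fix $j<k$. By (C3), $r_j\in C_\theta(r_k)$. At stage $\alpha_j-1$ the row $r_j$ has more than $K\tau$ candidates.

Suppose that $\alpha_k\leq\alpha_j-1$. Then both rows are present at stage $\alpha_j-1$, and by (C1) and (C2) the row $r_k$ also has more than $K\tau$ candidates there. This is impossible, since $\alpha_k\leq\alpha_j-1<\theta\leq\beta_k$.

Hence $\alpha_j-1<\alpha_k$, so $r_j$ is present at stage $\alpha_k$, and $r_j\in C_{\alpha_k}(r_k)$ by (C1). Therefore $k-1\leq|C_{\alpha_k}(r_k)|<\tau$, that is, $k\leq\tau$.
\end{proof}

\begin{lem}[Small Candidate Sets]\label{lem:small}
Let $\Lambda\geq1$ be an integer, and let $W(r)$ be the union of those sets $C_\theta(r)$ that have at most $\Lambda$ elements. Then $\sum_r|W(r)|\leq3\Lambda T$.
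\end{lem}

\begin{proof}
Call the entry of $y$ into $C(r)$ \emph{light} if $|C(r)|\leq2\Lambda$ just after it. Among the rows for which a given $y$ makes a light entry, the greatest has $y$ and all the others as candidates, by (C3). So there are at most $2\Lambda T$ light entries in all.

Fix $r$ and consider the stages at which $|C(r)|\leq\Lambda$. The first contributes at most $\Lambda$ elements to $W(r)$. Let $\theta<\theta'$ be two successive such stages, and suppose that $k$ rows enter $C(r)$ during $(\theta,\theta']$. Then $|C_{\theta'}(r)\setminus C_\theta(r)|\leq\min(k,\Lambda)$, and the first $\min(k,\Lambda)$ of these entries are light. Thus $|W(r)|$ is at most $\Lambda$ plus the number of light entries into $C(r)$. Summing over $r$ completes the proof.
\end{proof}

\begin{prop}[Cost of a Run]\label{pr:run}
Algorithm~\ref{alg:main} stops after at most
\[
d\bigl((1+2/K)\,T+N-1\bigr)\ \text{equivalence queries and}\ \ 3Kd\,b\,T\ \text{membership queries}.
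\]
If $N\geq n$ and $T\geq mn+1$, it returns an automaton for $L$ with the least possible number of states.
\end{prop}

\begin{proof}
\emph{Membership queries.} Fix $i$ and apply Lemma~\ref{lem:small} with $\Lambda=K\tau_{i-1}$. A query asked for $r$ with this index comes from a node with at least $\tau_i$ elements of $W(r)$ on each side, and a node causes at most one query for $r$. By Lemma~\ref{lem:tree}(2), index $i$ accounts for at most $\sum_r|W(r)|/\tau_i\leq3KbT$ queries.

\emph{Equivalence queries.} Consider the run up to any equivalence query other than the first, and let $S$ and $U$ belong to the table used for that query. Every query except the first and this last one produced a cut error or a row error. We count these errors.

The node of a row error $z=rv$ has elements of $S$ on both sides, namely $g(r)$ and a state $s\sq_z r$ given by Lemma~\ref{lem:table}(3). By Lemma~\ref{lem:tree}(2), row errors therefore occur at no more than $|S|-1\leq N-1$ nodes.

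Suppose that an error of $r$ at $x$, with sets $A$ and $A'$, is followed later by an error of $r'$ at $x$. Counter-examples increase, so $r<r'$. Thus all words in $A\cup\{r\}$ and in $A'$ are rows smaller than $r'$ at the later error. It follows that only the first error at a node can have rank $0$, and that the errors of rows on the same side of a node have strictly increasing ranks. We distinguish three groups of errors.

\emph{Cut errors and errors of rank $0$.} Each cut error creates a row $sc$ with $c\neq a_0$, and there are $|U|-|S|-1$ such rows. There are at most $|S|-1$ errors of rank $0$. Together with the first and last queries, this group accounts for at most $T$ queries.

\emph{Errors of rank between $1$ and $\tau_d-1$.} Each side of each node has at most $\tau_d-1<T/b^d\leq T/(KN)$ of them. Their total is at most $2T/K$.

\emph{Errors of rank at least $\tau_d$.} All ranks are below $\tau_0=T$. Say that an error has \emph{type} $i$ if its rank lies in $[\tau_i,\tau_{i-1})$, where $1\leq i\leq d$. At most $d(N-1)$ errors are the first of their type at their node. Consider any other error, of type $i$, made by $r'$ at $x$ when the horizon is $w$. Let $r,A,A'$ belong to an earlier error of type $i$ at $x$.

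By Lemma~\ref{lem:error}(3), both $A$ and $A'$ have at least $\tau_i$ elements. Each of these elements $y$ satisfies $yv_x<rv_x\leq w$, and belongs to $C(r')$ by Lemma~\ref{lem:error}(1) applied to the later error. So $x$ is an $i$-test for $r'$. But Lemma~\ref{lem:error}(3) says that $r'v_x$ has not been queried. Consequently $|C(r')|>K\tau_{i-1}$, which in particular excludes $i=1$. When the horizon is raised, $|C(r')|$ becomes the rank of the error, by Lemma~\ref{lem:error}(2), and this is less than $\tau_{i-1}$. The error thus causes a $\tau_{i-1}$-fall. By Lemma~\ref{lem:falls} and $1/(K-1)\leq2/K$, there are at most $(d-1)(1+2/K)T$ such errors.

Adding the three groups gives the stated bound, and so the run is finite. The last assertion follows from Lemma~\ref{lem:table}(2).
\end{proof}

\begin{thm}[Upper Bound]\label{th:upper}
For every integer $d\geq1$ there is a deterministic algorithm that, without knowing $m$ or $n$, learns every $L\in\Cl(m,n)$ with $O(d\,mn)$ equivalence queries and $O(d\,mn^{1+1/d})$ membership queries. The implied constants are absolute, all hypotheses accept languages in $\Cl(m,n)$, and the running time is polynomial in $m$, $n$ and $d$.
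\end{thm}

\begin{proof}
Run Algorithm~\ref{alg:main} with $K=2$, starting from $N=1$ and $T=2$. Whenever it gives up, double $T$, double $N$ as well if $|S|>N$, and start again.

We always have $N<2n$. We also always have $2N\leq T\leq2mN$, because $T$ is doubled alone only if $T<|U|\leq mN+1$. Hence there are finitely many runs, and their values of $T$ sum to at most $8mn$. In each run $b\leq\lceil(4n)^{1/d}\rceil\leq5n^{1/d}$. By Proposition~\ref{pr:run}, a run asks at most $\frac52dT$ equivalence queries and $30\,d\,n^{1/d}T$ membership queries. The remaining claims follow from Lemma~\ref{lem:table} and the polynomial cost of a round.
\end{proof}

\section{On Optimality}\label{s:lower}

In this section $\Sigma$ is infinite. A learner may know $m$ and $n$, use randomness and unlimited time, and submit interval automata of any size. It must complete learning with probability one. We write $E$ and $M$ for its numbers of equivalence and membership queries.

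The idea is to hide $d+1$ independent secrets in almost every transition: its threshold, and $d$ keys that determine its destination. Each secret will cost either one equivalence query or many membership queries.

\begin{prop}[Hard Languages]\label{pr:hard}
Let $m\geq4$, $p,d\geq1$, $b\geq2$ and $1\leq q\leq b$ be integers. For every learner of $\Cl(m,p+3b^d)$ there is a target in this class on which
\[
\mathbb{E}\Bigl[E+\frac{2M}{q}\Bigr]\ \geq\ \Bigl(1-\frac qb\Bigr)(d+1)(m-2)\,p .
\]
\end{prop}

\begin{proof}
\emph{The languages.} Put $R=2^b$. Choose $mR+1$ letters, the least being $a_0$, and name them $0,1,\dots,mR$ in increasing order. Every other letter behaves like the greatest chosen letter below it. For each $0\leq i<p$, draw the following \emph{secrets} independently and uniformly:
\begin{itemize}
\item thresholds $t_{i,j}\in I_j=\{(j-1)R+1,\dots,jR\}$, for $2\leq j\leq m-1$;
\item keys $\sigma_{i,j,k}\in\{1,\dots,b\}$, for $1\leq j\leq m-1$ and $1\leq k\leq d$.
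\end{itemize}
There are at least $(d+1)(m-2)p$ secrets. Put $t_{i,1}=1$ and $t_{i,m}=\infty$. For $i<p$ and $a\geq1$, the \emph{index} of $0^ia$ is the $j$ with $t_{i,j}\leq a<t_{i,j+1}$. The target consists of the words $0^ia$ of odd index, and of the words $0^ia\,0^{k-1}\sigma_{i,j,k}$ where $j$ is the index of $0^ia$ and $1\leq k\leq d$.

An automaton for this language counts leading zeros with $p$ states of $m$ intervals each. After $0^ia$ it stores the parity of the index and the $d$ keys, which takes $2b^d$ states. Each further $0$ discards the first remaining key, which takes $b^{d-1}+\dots+b\leq b^d-2$ more states. Reading the first remaining key leads to a final accepting state, and everything else leads to a rejecting sink. All states after the first $p$ have at most four intervals. So the target is in $\Cl(m,p+3b^d)$.

\emph{Probes.} A word over the chosen letters is rejected unless it has the form $0^ia$ or $0^ia\,0^{k-1}e$, with $i<p$, $a\geq1$, $k\leq d$ and $1\leq e\leq b$. If $a\in I_l$ for some $2\leq l\leq m-1$, the index $j$ of $0^ia$ is determined by the question ``is $t_{i,l}\leq a$?''. Otherwise it depends on no secret. A word of the second form needs the further question ``is $\sigma_{i,j,k}=e$?''. We call these questions \emph{probes} of the secrets concerned. A membership query is answered with at most two probes.

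\emph{The order of the secrets.} Associate with each secret a set of words:
\[
D(t_{i,j})=\{0^ia:a\in I_j\},\qquad
D(\sigma_{i,j,k})=\{0^i\,t_{i,j}\,0^{k-1}e:1\leq e\leq b\}.
\]
Order the secrets by the length of these words, then by decreasing $i$, then by increasing $j$. This order does not depend on their values, and if $\xi$ precedes $\xi'$ then every word of $D(\xi)$ is smaller than every word of $D(\xi')$. We need two facts.
\begin{enumerate}
\item[(a)] The secrets before $\xi$ determine $D(\xi)$. Once they are fixed, different values of $\xi$ classify $D(\xi)$ differently.
\item[(b)] The secrets up to and including $\xi$ determine $f(u)$ for all $u\leq\max D(\xi)$.
\end{enumerate}
Fact (a) is clear for keys, and holds for thresholds because adjacent indices have different parities. For (b), round $u$ down to the chosen letters. If classifying $u$ probes $t_{i,l}$, then $u\geq0^ia\in D(t_{i,l})$. If it probes $\sigma_{i,j,k}$, then $u\geq0^it_{i,j}0^{k-1}e\in D(\sigma_{i,j,k})$. So no secret after $\xi$ is probed.

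\emph{Equivalence queries.} The teacher can be implemented as follows. Given a hypothesis, it \emph{opens}, that is, reads, the unopened secrets in order. It stops after the first $\xi$ for which the hypothesis errs on $D(\xi)$, and \emph{charges} the query to $\xi$. By (b), the open secrets then determine the least counter-example. If there is no such $\xi$, all secrets are open and they determine the answer. In particular every secret is open when learning is complete.

Call a secret \emph{cheap} if it is opened after fewer than $q$ probes and no query is charged to it. Every other secret receives a charge or at least $q$ probes, so their number is at most $E+2M/q$. It remains to show that a secret $\xi$ is cheap with probability at most $q/b$. The proposition then follows by averaging over targets.

Fix all other secrets and the random choices of the learner. Until $\xi$ is opened, the run depends only on the answers to the probes of $\xi$. Each sequence of answers that leads to the opening determines the hypothesis submitted then. By (a), that hypothesis is correct on $D(\xi)$ for at most one value of $\xi$.

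These sequences form a prefix-free set, so at most $2^{q-1}$ of them have length below $q$. A threshold is therefore cheap with probability at most $2^{q-1}/2^b\leq q/b$. For a key, follow the run in which all its probes are answered negatively. A cheap value is either among the first $q-1$ values probed in this run, or is the single value that fits the hypothesis with which this run opens the key. The probability is again at most $q/b$.
\end{proof}

\begin{thm}[Exact Trade-off]\label{th:exact}
Let $\Sigma$ be infinite, let $\gamma>1$ be a non-integer, and put $d=\lfloor\gamma\rfloor$. For all $m$ and $n$ larger than a constant depending on $\gamma$, the least worst-case number of membership queries with which $\Cl(m,n)$ can be learned using at most $\gamma mn$ equivalence queries is
\[
\Theta\bigl(mn^{1+1/d}\bigr),
\]
with constants depending only on $\gamma$. The upper bound is attained in deterministic polynomial time. The lower bound also holds for randomized learners, with both kinds of queries counted in expectation.
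\end{thm}

\begin{proof}
For the upper bound, choose $K\geq2$ with $d(1+2/K)<\gamma$, and run Algorithm~\ref{alg:main} with $N=n$ and $T=mn+1$. By Proposition~\ref{pr:run} it asks at most $d(1+2/K+2/m)\,mn$ equivalence queries, which is below $\gamma mn$ for large $m$. It asks at most $3Kd\lceil(Kn)^{1/d}\rceil(mn+1)$ membership queries.

For the lower bound, choose $0<\eta<1$ with $(1-\eta)^3(d+1)>\gamma$, and put
\[
b=\lfloor(\eta n/3)^{1/d}\rfloor,\qquad p=n-3b^d\geq(1-\eta)n,\qquad q=\lfloor\eta b\rfloor.
\]
For large $m$ and $n$, Proposition~\ref{pr:hard} applies and $m-2\geq(1-\eta)m$. If $\mathbb{E}[E]\leq\gamma mn$ on every target, then on some target
\[
\mathbb{E}[M]\geq\frac q2\bigl((1-\eta)^3(d+1)-\gamma\bigr)mn=\Omega(mn^{1+1/d}).\qedhere
\]
\end{proof}

The bounds also match when $d$ grows with $n$. This is most easily expressed by putting a price on equivalence queries.

\begin{cor}[Optimal Cost]
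Let $\Sigma$ be infinite, $m\geq4$ and $n\geq12$. Suppose that a membership query costs $1$ and an equivalence query costs an integer $\lambda$ with $2\leq\lambda\leq n$. Then the optimal worst-case cost of learning $\Cl(m,n)$ is $\Theta(\lambda\,mn\log n/\log\lambda)$, with absolute constants.
\end{cor}

\begin{proof}
For the upper bound, use Theorem~\ref{th:upper} with $d=\lceil\log_\lambda n\rceil$. For the lower bound, use Proposition~\ref{pr:hard} with $b=\min(\lambda,\lfloor n/6\rfloor)$, $d=\lfloor\log_b(n/6)\rfloor$, $p=n-3b^d\geq n/2$ and $q=\lfloor b/2\rfloor\geq\lambda/27$. It gives $\mathbb{E}[E+54M/\lambda]\geq(d+1)mn/8$, and $d+1\geq\log_\lambda(n/6)\geq\frac14\log_\lambda n$.
\end{proof}

\section{Conclusion}

With least counter-examples, a constant factor in the number of equivalence queries is worth a polynomial factor in the number of membership queries. For a budget of $\gamma mn$ equivalence queries, the exponent of $n$ is the step function $1+1/\lfloor\gamma\rfloor$. The bound of Mens and Maler is optimal on the first step, and Algorithm~\ref{alg:main} attains every step.

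Some cases remain open. Theorem~\ref{th:exact} does not decide what happens exactly at an integer $\gamma$, and it locates the steps only for large $m$. We have not treated the partially ordered alphabets sketched in \cite{MM15}. There the teacher may choose among incomparable minimal counter-examples, so a counter-example no longer certifies the behavior of all earlier rows, and Lemma~\ref{lem:error} would need a replacement.

\end{document}
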